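# A Short Proof That the Discrete Basis Problem Is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Discrete Basis Problem asks for the best approximation of a binary matrix by a Boolean product of given inner dimension. Miettinen, Mielikäinen, Gionis, Das, and Mannila showed that its decision version is NP-complete and that, unless P = NP, no polynomial-time algorithm approximates it within any factor. Their proof quotes the hardness of the Set Basis Problem, which is the zero-error case itself. We prove both statements directly. From the adjacency matrix of an $n$-vertex graph and the identity matrix we assemble a $2n\times 2n$ matrix whose Boolean rank is $n$ plus the least number of cliques partitioning the vertices. Two block-matrix identities verify this. We also give a short direct proof that the partitioning variant is NP-hard, and we recover the known hardness of exact decomposition with logarithmically many basis vectors.

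**Index Terms**—Boolean matrix decomposition, Boolean rank, set basis, NP-completeness.

## 1 Introduction

A Boolean decomposition describes each row of a binary matrix as a union of some of $k$ basis vectors. Miettinen et al. [1] named the task of finding the most accurate such description the *Discrete Basis Problem* (DBP). Their main theoretical result [1, Theorems 1 and 2] is that the decision version of DBP is NP-complete and that, unless P = NP, the least error cannot be approximated within any factor in polynomial time.

Both statements come from the hardness of deciding whether the error can be zero. That question is the Set Basis Problem, and [1] takes its hardness from the literature. A complete proof has to supply this step.

We supply it with one matrix. If $\mathbf A$ is the adjacency matrix of a graph with $n$ vertices, then

$$
\begin{pmatrix}\mathbf A+\mathbf I&\mathbf I\\ \mathbf A&\mathbf I\end{pmatrix}
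$$

has an exact decomposition with $n+q$ basis vectors if and only if the vertices can be partitioned into at most $q$ cliques. For one direction we write down the factors. For the other we compare the matrix with its transpose. The only outside result needed is Karp's theorem that partitioning into cliques is NP-complete [2]. The argument descends from Orlin's [3], but needs neither his intermediate covering problem nor his gadget for each edge.

Miettinen et al. also prove that a variant, the *Discrete Basis Partitioning Problem* (DBPP), is NP-hard [1, Corollary 1]. They rely on a hardness theorem for geometric facility location. We replace it by a short reduction from vertex cover.

Section 2 fixes the problems, and Section 3 compares earlier proofs. Section 4 computes the Boolean rank of the matrix above. Section 5 proves the hardness theorems, and Section 6 concludes.

## 2 Problem Definitions

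All matrices are binary. The Boolean product of an $n\times k$ matrix $\mathbf S$ and a $k\times m$ matrix $\mathbf B$ has entries

$$(\mathbf S\circ\mathbf B)_{ij}=\bigvee_{\ell=1}^k s_{i\ell}b_{\ell j}.$$

The rows of $\mathbf B$ are the *basis vectors*. The *error* of $(\mathbf S,\mathbf B)$ on a matrix $\mathbf C$ is the number of positions where $\mathbf S\circ\mathbf B$ and $\mathbf C$ differ. The symbols $\vee$, $\wedge$, and $\le$ apply to matrices entrywise.

**Problem 1 (DBP).** *The input is $\mathbf C\in\{0,1\}^{n\times m}$ and an integer $k\ge1$. Output a pair $\mathbf S\in\{0,1\}^{n\times k}$, $\mathbf B\in\{0,1\}^{k\times m}$ of least error.*

**Problem 2 (DBPP).** *Solve Problem 1 under the constraint that each column of $\mathbf B$ contains exactly one 1.*

The decision versions receive a further integer $t\ge0$ and ask whether error at most $t$ is possible. Both are in NP. If $k\ge m$, the answer is "yes," since we can pad $\mathbf C\circ\mathbf I$ with zeros. Otherwise $(\mathbf S,\mathbf B)$ is a certificate of polynomial size.

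The *Boolean rank* $r_B(\mathbf C)$ is the least $k$ that permits zero error in DBP. Graphs are undirected and have no loops or parallel edges. We write $\theta(G)$ for the least number of cliques that partition the vertices of $G$.

## 3 Related Work

Stockmeyer [4] proved the Set Basis Problem NP-complete by a reduction from vertex cover. Orlin [3] proved the equivalent result for covering the edges of a bipartite graph by complete bipartite subgraphs.

Orlin's proof is the closest to ours and the simplest complete earlier proof known to us. In matrix terms, it has two stages. The first reduces clique partition to covering a *prescribed subset* of the 1s of a matrix by all-ones submatrices, the subset being the diagonal of $\mathbf A+\mathbf I$. The second attaches a new row and column to each remaining 1, which forces a separate submatrix that can cover it. For a graph $(V,E)$, the result has order $|V|+2|E|$. Shitov [5] uses this matrix for fooling sets, and the two-stage scheme remains in use for covering problems [6].

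We owe two ideas to Orlin: diagonal entries covered together form a clique, and a new row and column can force a basis vector. Our change is to handle the whole of $\mathbf A$ at once with identity blocks. The order drops to $2|V|$, and each direction of the reduction becomes a matrix identity. The survey [7, Lemma 2] abbreviates Orlin's reduction to the matrix $\mathbf A+\mathbf I$ alone. Section 4.1 shows that this abbreviation is not sufficient.

Chandran, Issac, and Karrenbauer [8] proved that exact decomposition remains NP-hard for logarithmic $k$. Their gadget reduction from 3-SAT builds on work of Cygan, Pilipczuk, and Pilipczuk [9]. The idea of forcing a few large covering sets that absorb many irrelevant edges appears in these works. We reprove the logarithmic bound in Section 5.3. There we use an explicit form of the fact, known from Alon [10], that complements of bounded-degree graphs have covers of logarithmic size.

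For DBPP, the proof in [1] embeds the planar $k$-median instances of Megiddo and Supowit [11] into the hypercube. Feige [12] proved hardness even for $k=2$, using Hadamard codes and norm estimates. Our proof combines two familiar ideas: the counting argument that links $k$-median to domination [13], and the encoding of edges as vectors of weight two in clustering reductions [14], [15].

## 4 Boolean Rank and Clique Partitions

We first explain the construction with an example, and then prove the rank formula.

### 4.1 An Example

Let $G$ be the path on four vertices. Then $\theta(G)=2$ and

$$
\mathbf A+\mathbf I=\begin{pmatrix}1&1&0&0\\1&1&1&0\\0&1&1&1\\0&0&1&1\end{pmatrix}.
$$

The cliques $\{1,2\}$ and $\{3,4\}$ cover the diagonal but miss the middle edge. In fact the Boolean rank is at least 3, because no all-ones submatrix contains two of the positions $(1,1)$, $(2,3)$, and $(4,4)$.

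The remedy is to make the off-diagonal 1s cost a known amount. Give each vertex $v$ a new column $v'$ and two rows, which as sets are

$$N(v)\cup\{v',v\}\qquad\text{and}\qquad N(v)\cup\{v'\},$$

where $N(v)$ is the set of neighbors of $v$. We spend one basis vector on the smaller row. The larger row is then the union of the smaller one and any clique containing $v$.

### 4.2 The Rank Formula

**Lemma 1.** *Let $G$ be a graph with $n$ vertices and adjacency matrix $\mathbf A$, and let*

$$\mathbf C=\begin{pmatrix}\mathbf A+\mathbf I&\mathbf I\\ \mathbf A&\mathbf I\end{pmatrix}.$$

*Then $r_B(\mathbf C)=n+\theta(G)$.*

**Proof.** Partition the vertices into $\theta(G)$ cliques, and let the columns of $\mathbf P$ be their indicator vectors. Then $\mathbf I\le\mathbf P\circ\mathbf P^T\le\mathbf A+\mathbf I$, so

$$
\mathbf C=\begin{pmatrix}\mathbf I&\mathbf P\\ \mathbf I&\mathbf 0\end{pmatrix}\circ\begin{pmatrix}\mathbf A&\mathbf I\\ \mathbf P^T&\mathbf 0\end{pmatrix}.\tag{1}
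$$

This uses $n+\theta(G)$ basis vectors.

Conversely, let $\mathbf C=\mathbf S\circ\mathbf B$ with $k$ basis vectors. Since $c_{ii}=1$, we can give each index $i\in\{1,\dots,2n\}$ a label $\ell\in\{1,\dots,k\}$ with $s_{i\ell}=b_{\ell i}=1$. If $i$ and $j$ share a label, then $c_{ij}=c_{ji}=1$. But $\mathbf A\wedge\mathbf I=\mathbf 0$, so

$$
\mathbf C\wedge\mathbf C^T=\begin{pmatrix}\mathbf A+\mathbf I&\mathbf 0\\ \mathbf 0&\mathbf I\end{pmatrix}.\tag{2}
$$

Hence each of the last $n$ indices has a label to itself, and the other labels partition the first $n$ indices into cliques of $G$. Thus $k\ge n+\theta(G)$. □

## 5 Computational Complexity

We treat DBP first and DBPP second. The last subsection is an extension that neither proof needs.

### 5.1 The Discrete Basis Problem

We start from the following NP-complete problem [2].

**Problem 3 (Partition into Cliques).** *For a graph $G$ and an integer $q\ge1$, decide whether $\theta(G)\le q$.*

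**Theorem 1.** *Deciding whether a DBP instance admits error at most $t$ is NP-complete, even for $t=0$.*

**Proof.** Membership in NP was noted in Section 2. Given $(G,q)$, form the matrix $\mathbf C$ of Lemma 1 and put $k=n+q$. This takes polynomial time. By the lemma, zero error is possible exactly when $\theta(G)\le q$. □

**Theorem 2.** *If $\mathrm P\ne\mathrm{NP}$, then no polynomial-time algorithm approximates the least error in DBP within any finite factor, even one depending on the input.*

**Proof.** Such an algorithm returns error zero exactly when the optimum is zero. It would therefore decide the problem of Theorem 1 with $t=0$. □

As observed in [1], asking only for $\mathbf B$ does not help. Given $\mathbf B$, set $s_{i\ell}=1$ exactly when row $\ell$ of $\mathbf B$ is contained in row $i$ of $\mathbf C$. This is the largest $\mathbf S$ with $\mathbf S\circ\mathbf B\le\mathbf C$, so it gives zero error if any $\mathbf S$ does.

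### 5.2 The Discrete Basis Partitioning Problem

In DBPP, each column of $\mathbf B$ selects one column of $\mathbf S$. A solution therefore consists of $k$ binary *centers*, the columns of $\mathbf S$, and an assignment of a center to each column of $\mathbf C$. Its error is the sum of the Hamming distances from the columns to their centers. This is the clustering view taken in [1].

We reduce from another NP-complete problem of [2].

**Problem 4 (Vertex Cover).** *For a graph $G=(V,E)$ and an integer $1\le q\le|V|$, decide whether some set of at most $q$ vertices meets every edge.*

**Theorem 3.** *Deciding whether a DBPP instance admits error at most $t$ is NP-complete.*

**Proof.** We may assume that $G$ has an isolated vertex $z$, since adding one does not change the answer. Let $\mathbf e_v\in\{0,1\}^V$ be the unit vector of $v$. The columns of $\mathbf C$ are the $m=1+|V|+|E|$ distinct vectors

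$$\mathbf 0,\qquad \mathbf e_v\quad(v\in V),\qquad \mathbf e_u+\mathbf e_v\quad(uv\in E).$$

Put $k=q+1$ and $t=m-k$.

Suppose there is a vertex cover of size at most $q$, and enlarge it to a set $W$ of size $q$. Take the centers $\mathbf 0$ and $\mathbf e_w$ for $w\in W$. Each of the other $m-k$ columns is at distance 1 from a center, so error $t$ is attained.

Conversely, take a solution with error at most $m-k$. At most $k$ columns equal their centers, and every other column costs at least 1. Hence all $k$ centers are columns of $\mathbf C$, and every column is within distance 1 of its center.

It follows that the center of an edge column $\mathbf e_u+\mathbf e_v$ is $\mathbf e_u$, $\mathbf e_v$, or $\mathbf e_u+\mathbf e_v$. The center of $\mathbf e_z$ is $\mathbf 0$ or $\mathbf e_z$, and so serves no edge column. The edge columns therefore use at most $q$ centers. Choosing one vertex from the support of each gives a vertex cover. □

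### 5.3 Few Basis Vectors

Lemma 1 is built on the trivial decomposition $\mathbf A=\mathbf I\circ\mathbf A$. Any other decomposition works equally well.

**Lemma 2.** *Let the adjacency matrix of $G$ be $\mathbf A=\mathbf X\circ\mathbf Y$, with inner dimension $p$. Then*

$$\mathbf C=\begin{pmatrix}\mathbf A+\mathbf I&\mathbf X\\ \mathbf Y&\mathbf I_p\end{pmatrix}$$

*has Boolean rank $p+\theta(G)$.*

**Proof.** With $\mathbf P$ as before, the upper bound follows from

$$\mathbf C=\begin{pmatrix}\mathbf X&\mathbf P\\ \mathbf I_p&\mathbf 0\end{pmatrix}\circ\begin{pmatrix}\mathbf Y&\mathbf I_p\\ \mathbf P^T&\mathbf 0\end{pmatrix}.$$

Since $x_{v\ell}y_{\ell v}\le a_{vv}=0$, we have $\mathbf X\wedge\mathbf Y^T=\mathbf 0$. So (2) holds with $\mathbf I_p$ as its last block. In the labeling of Lemma 1, the last $p$ indices again have labels to themselves, and the vertices need at least $\theta(G)$ more. □

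Orlin's matrix is the case in which the decomposition has one term for each 1 of $\mathbf A$. A short decomposition gives the result of [8].

**Theorem 4.** *Deciding whether an $N\times N$ matrix has Boolean rank at most $k$ is NP-complete even when $k\le34\lceil\log_2N\rceil+3$.*

**Proof.** It is NP-complete to decide whether a graph $H$ of maximum degree at most 4 is 3-colorable [16]. Number its vertices $0,\dots,n-1$, with $n\ge2$, and let $G$ be its complement. Then $H$ is 3-colorable exactly when $\theta(G)\le3$. The adjacency matrix of $G$ has $a_{uv}=1$ exactly when $v$ is outside the closed neighborhood $N_H[u]$.

Each vertex of $H$ has at most 16 others within distance 2. We can therefore split the vertices greedily into 17 classes so that every $N_H[u]$ meets each class at most once. For each class, each of the $\lceil\log_2n\rceil$ bit positions, and each bit value, form the set of vertices of that class having that value in that position. This gives sets $W_1,\dots,W_p$, possibly empty, with $p=34\lceil\log_2n\rceil$. Define

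$$x_{u\ell}=1\iff W_\ell\cap N_H[u]=\emptyset,\qquad\qquad y_{\ell v}=1\iff v\in W_\ell .$$

By definition, $\mathbf X\circ\mathbf Y\le\mathbf A$. For the reverse inequality, let $v\notin N_H[u]$. The class of $v$ contains at most one vertex $w$ of $N_H[u]$. Choose a bit position where $v$ and $w$ differ, or any position if there is no such $w$. The corresponding set containing $v$ misses $N_H[u]$.

Hence $\mathbf X\circ\mathbf Y=\mathbf A$. Lemma 2 gives, in polynomial time, a matrix of order $N=n+p$ whose Boolean rank is at most $k=p+3$ exactly when $H$ is 3-colorable. □

## 6 Discussion and Conclusions

Given Karp's theorem on clique partitions, identities (1) and (2) prove the hardness and inapproximability theorems of [1] for DBP in full. The hardness of DBPP needs only vertex cover and a count of distinct columns. No hardness result about set bases, biclique covers, or clustering is assumed.

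Some longer proofs give refinements that are not claimed in [1] and that we have not reproved. Stockmeyer's reduction [4] has at most three 1s in each row, and Feige's [12] uses only two centers. The refinement to logarithmic $k$ does follow from the same two identities, once the adjacency matrix is decomposed economically.
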